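\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{result}[theorem]{Result}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\st}{\mathsf{s}}
\newcommand{\nus}{\nu^{\mathrm{s}}_{q,t}}
\newcommand{\nuu}{\nu^{\mathrm{u}}_{q,t}}
\newcommand{\wto}{\stackrel{w}{\longrightarrow}}
\DeclareMathOperator{\cro}{cr}
\DeclareMathOperator{\sgn}{sgn}
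\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Tr}{Tr}

\title[Spectra of random simplicial complexes in growing dimension]{Deformed semicircle and Marchenko--Pastur laws for random simplicial complexes of growing dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the signed and unsigned adjacency matrices of the multi-parameter random simplicial complex $Y_d(n,\mathbf p)$ when $d\to\infty$ with $d\le n^{1/5}$. Let $\lambda$ be the mean degree of a $(d-1)$-cell. We assume $n\lambda\gg d^4$ and a regularity condition on $\mathbf p$ with an index $q\in[0,1)$. This condition holds with $q=p$ for the clique complex of $\mathcal G(n,p)$ with fixed $p\in(0,1)$, and with $q=0$ in the medial regime.

We find the almost sure limits of the rescaled empirical spectral measures. If $\lambda/d\to\infty$, both limits are the $q$-Gaussian law. If $\lambda/d\to t\in(0,\infty)$, which is where the expected face numbers peak, the two matrices behave differently unless $q=0$. The signed matrix follows an explicit, compactly supported $q$-deformation of the Marchenko--Pastur law. For $q>0$, the unsigned matrix follows a law with a Gaussian tail, whose exact rate we compute. If $\lambda/d\to0$, the limits are Gaussian when $\lambda\to\infty$ and, up to sign, Poisson when $\lambda$ converges.
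\end{abstract}
\maketitle

\section{Introduction and Background}

The multi-parameter random simplicial complex $Y_d(n,\mathbf p)$ of Costa and Farber \cite{CF} is built on $n$ vertices, one dimension at a time. For $r=1,\dots,d$, each $r$-cell whose boundary is present is added with probability $p_r$. The choice $\mathbf p=(1,\dots,1,p)$ gives the Linial--Meshulam complex \cite{LM}, and $\mathbf p=(p,1,\dots,1)$ gives the $d$-skeleton of the random clique complex \cite{Kahle}. Two adjacency matrices act on the $(d-1)$-cells. The signed one takes orientations into account and is tied to the Laplacian, while the unsigned one ignores them.

Limit laws for these spectra have been studied for fixed $d$. Knowles and Rosenthal \cite{KR} proved the semicircle law for the Linial--Meshulam complex, and Dong \cite{Dong} treated its Laplacian. Bounded mean degrees are considered in \cite{AKS1,Kanazawa}. The closest work to ours is that of Adhikari, Kumar and Saha \cite{AKS}. They proved that both adjacency matrices of a dense multi-parameter complex obey the semicircle law when $1/n\ll p_d\ll1$.

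A fixed dimension, however, sees very little of a dense complex. The expected face numbers of the clique complex of $\mathcal G(n,1/2)$ peak near dimension $\log_2n-\log_2\log_2n$. In the medial regime \cite{FM}, where all parameters stay away from $0$ and $1$, they peak near $\log_2\log n$. Following Barmak and Farber \cite{BF}, we call the location of the peak the \emph{critical dimension}. This suggests a question which, to our knowledge, has not been considered.
\begin{quote}
\emph{What happens to the semicircle law as $d$ grows up to and past the critical dimension? Do the signed and unsigned matrices continue to have the same limit?}
\end{quote}

We answer it for $d\le n^{1/5}$, under a mild lower bound on the mean degree and a regularity condition on $\mathbf p$. The latter holds for every $n$-independent sequence $p_1,p_2,\ldots$ other than $1,1,\ldots$. There are three phases. Below the critical dimension, both limits are $q$-Gaussian. Above it, both spectra reproduce the degree distribution. In the critical window the two matrices separate, unless $q=0$. For the clique complex of $\mathcal G(n,1/2)$, for instance, the signed limit has compact support and the unsigned limit does not.

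The $q$-Gaussian law of Bo\.zejko and Speicher \cite{BS} is known to describe many-body random Hamiltonians whose interactions involve about the square root of the number of sites \cite{Sniady,ES}. Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang \cite{BKNPW} recently obtained it as an iterated limit of Gaussian Kikuchi matrices. These act on all $\ell$-subsets of $[n]$ by exchanging $r$ elements, and $q=\lim e^{-r^2/\ell}$. Our matrices exchange a single element, and the deformation is caused by the random index set.

The critical window is related to the double-scaled $\mathcal N=2$ supersymmetric SYK model. Berkooz, Brukner, Narovlansky and Raz \cite{BBNR} solved that model using a transfer matrix for chords of two species, taken modulo null states. We use their idea in Section~\ref{sec:signed}, and densities of the form \eqref{eq:density} already occur in their work. Our contribution in the signed case is the convergence of the spectra of random complexes to this law.

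\section{Main Results and Proof outlines}

Let $\mathbf p=(p_1,\dots,p_d)\in(0,1]^d$, where both $d$ and $\mathbf p$ may depend on $n$. For $T\subseteq[n]$ with $2\le|T|\le d+1$, let $\chi_T$ be independent Bernoulli variables with mean $p_{|T|-1}$. Put $\chi_T=1$ if $|T|\le1$. Then
\[
Y=Y_d(n,\mathbf p)=\{S\subseteq[n]:|S|\le d+1\text{ and }\chi_T=1\text{ for all }T\subseteq S\}.
\]
We write $Y^j$ for the set of $j$-cells, that is, of members of $Y$ with $j+1$ vertices.

\begin{definition}
For $\eps\in\{1,-1\}$, $S\subseteq[n]$ and $z\in[n]$, put $[S,z]=\eps^{|\{v\in S:\,v<z\}|}$. Let $B_j$ be the $Y^{j-1}\times Y^j$ matrix with entry $[\sigma,z]$ in position $(\sigma,\sigma\cup\{z\})$ and zeros elsewhere. Let $D$ be the diagonal matrix that records, for each $(d-1)$-cell, the number of $d$-cells containing it. Define
\[
L_\eps=B_dB_d^{\,T},\qquad M_\eps=L_\eps-D .
\]
The \emph{unsigned adjacency matrix} is $A_n=M_1$, and the \emph{signed adjacency matrix} is $A_n^+=-M_{-1}$.
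\end{definition}

These are the matrices of \cite{AKS}, and $L_{-1}$ is the upper Laplacian. A given cell with $j$ vertices extends by a given further vertex with probability
\[
\rho_j=\prod_{r=1}^dp_r^{\binom jr},\qquad 0\le j\le d.
\]
Our results are stated in terms of
\[
\lambda_n=(n-d)\rho_d,\qquad q_n=\frac{\rho_d}{\rho_{d-1}}=\prod_{r=1}^dp_r^{\binom{d-1}{r-1}},\qquad q_n'=\frac{\rho_{d-1}}{\rho_{d-2}} .
\]
Thus $\lambda_n$ is the mean degree of a $(d-1)$-cell, and $q_n$ is the edge probability in the link of a $(d-2)$-cell. Writing $F_n=\E|Y^{d-1}|$, we have
\begin{equation}\label{eq:faces}
\E|Y^d|=\frac{\lambda_n}{d+1}F_n,\qquad \E|Y^{d-2}|=\frac{d\,F_n}{(n-d+1)\rho_{d-1}}\le\frac d{\lambda_n}F_n .
\end{equation}
So the critical window is $\lambda_n\asymp d$. Our growth assumption is
\begin{equation}\label{eq:G}
d\to\infty,\qquad d\le n^{1/5},\qquad d^4=o(n\lambda_n).\tag{G}
\end{equation}
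The third condition follows from the second if $\lambda_n$ is bounded away from zero.

\begin{definition}
Let $q\in[0,1)$. The parameters are \emph{$q$-regular} if $q_n\to q$ and, in case $q>0$, also $q_n'\to q$.
\end{definition}

For the clique complex, $q_n=q_n'=p$. The parameters are $0$-regular if $p_1\to0$, if $p_d\to0$, or if $d\to\infty$ and $\limsup p_r<1$ for some fixed $r\ge2$. The last case includes the medial regime.

\subsection{Main Theorems}
We write $\mu_X$ for the empirical spectral measure of a symmetric matrix $X$. For comparison, we first recall the semicircle law in fixed dimension.

\begin{result}[{\cite[Theorem 4]{AKS}}]
Fix $d\ge2$. Suppose that $\liminf p_i>0$ for $i<d$, that $p_d\to0$ and that $np_d\to\infty$. Then the empirical spectral measures of $A_n$ and $A_n^+$, both divided by $\sqrt{nd\rho_d(1-p_d)}$, converge weakly in probability to the semicircle law.
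\end{result}

We view a pairing $\pi$ of $[k]$ as a set of chords $(a,b)$ with $a<b$, and write $\cro(\pi)$ for the number of crossing pairs of chords. For $q\in[0,1)$, the \emph{$q$-Gaussian law} $\gamma_q$ has $k$-th moment $\sum_\pi q^{\cro(\pi)}$, the sum being over all pairings of $[k]$. It is symmetric and compactly supported, and $\gamma_0$ is the semicircle law.

\begin{theorem}\label{thm:below}
Assume \eqref{eq:G}, $q$-regularity and $\lambda_n/d\to\infty$. Put $v_n=d\lambda_n(1-q_n)$. Then, almost surely,
\[
\mu_{A_n/\sqrt{v_n}}\wto\gamma_q\qquad\text{and}\qquad\mu_{A_n^+/\sqrt{v_n}}\wto\gamma_q .
\]
\end{theorem}

Let $\MM_k$ be the set of the $k!$ pairings of $[2k]$ in which every chord joins an odd and an even number. A chord $(a,b)$ is a \emph{particle} if $a$ is odd and a \emph{hole} if $a$ is even. Let $m(\pi)$ be the number of particles. Let $c(\pi)$ be the number of pairs consisting of a hole $(a,b)$ and a particle $(a',b')$ with $a<a'<b<b'$. Our principal result is the following.

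\begin{theorem}\label{thm:critical}
Assume \eqref{eq:G}, $q$-regularity and $\lambda_n/d\to t\in(0,\infty)$. Then, almost surely,
\[
\mu_{(\lambda_nI-A_n^+)/d}\wto\nus\qquad\text{and}\qquad\mu_{(\lambda_nI+A_n)/d}\wto\nuu ,
\]
where the limits are the following probability measures on $[0,\infty)$.
\begin{enumerate}[(i)]
\item The measure $\nus$ consists of the density
\begin{equation}\label{eq:density}
\frac{\sqrt{4t-(x-1-t)^2}}{2\pi x}\ \prod_{j\ge1}(1-q^j)\Big((1+q^j)^2-\frac{q^j(x-1-t)^2}{t}\Big)
\end{equation}
on $[(1-\sqrt t)^2,(1+\sqrt t)^2]$, together with a mass at zero equal to
\begin{equation}\label{eq:atom}
1-\min(1,t)\sum_{j\ge0}(-1)^jq^{j(j+1)/2}\min(t,t^{-1})^j .
\end{equation}
\item The measure $\nuu$ is determined by its moments $\sum_{\pi\in\MM_k}t^{m(\pi)}q^{c(\pi)}$, $k\ge1$. If $q=0$, it equals $\nus$. If $q>0$, then
\begin{equation}\label{eq:tail}
\lim_{x\to\infty}\frac{\log\nuu([x,\infty))}{x^2}=-\frac{\log(1/q)}{2\max(1,t)^2}.
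\end{equation}
\end{enumerate}
\end{theorem}

For $q=0$ the common limit is the Marchenko--Pastur law \cite{MP} with mean and variance $t$. No regularity assumption is needed to decide when this law occurs.

\begin{corollary}\label{cor:MP}
Assume \eqref{eq:G} and $\lambda_n/d\to t\in(0,\infty)$. Each of the two empirical measures in Theorem~\ref{thm:critical} converges in probability to this Marchenko--Pastur law if and only if $q_n\to0$.
\end{corollary}

The last phase is the simplest, and it does not need regularity either.

\begin{theorem}\label{thm:above}
Assume \eqref{eq:G} and $\lambda_n/d\to0$. The following hold almost surely.
\begin{enumerate}[(i)]
\item If $\lambda_n\to\infty$, the empirical spectral measures of $(A_n^+-\lambda_nI)/\sqrt{\lambda_n}$ and $(A_n+\lambda_nI)/\sqrt{\lambda_n}$ converge weakly to the standard Gaussian law.
\item If $\lambda_n\to\ell\in[0,\infty)$, those of $A_n^+$ and $-A_n$ converge weakly to the Poisson law with mean $\ell$.
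\end{enumerate}
\end{theorem}

\begin{example}
Consider the clique complex of $\mathcal G(n,p)$ with fixed $p\in(0,1)$, so that $\lambda_n=(n-d)p^d$. Put $b=1/p$ and write
\[
d=\log_bn-\log_b\log_bn+u_n .
\]
Condition \eqref{eq:G} holds whenever $d\to\infty$ and $d\le2\log_bn-5\log_b\log_bn$. This upper bound is within $O(\log\log n)$ of the clique number. If $u_n\to-\infty$, Theorem~\ref{thm:below} applies with $q=p$. If $u_n\to u\in\mathbb R$, Theorem~\ref{thm:critical} applies with $q=p$ and $t=p^u$. If $u_n\to\infty$, then $\lambda_n/d\to0$. Hence every sequence of dimensions in this range has a subsequence covered by one of the three theorems.
\end{example}

\subsection{Technical difficulties and proof strategy}
We use the method of moments. Three features distinguish our setting from that of \cite{KR,AKS}.
\begin{enumerate}[(i)]
\item The $(d-1)$-cells may form a vanishing fraction of all $d$-sets. Padding the matrix with zeros, as in \cite{AKS}, would then leave only $\delta_0$ in the limit.
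\item Walks that are not tree-like contribute to the limit when $q>0$. In the critical window their signs matter.
\item In the critical window, the numbers of cells in neighbouring dimensions can be comparable. The matrix removed by centering then no longer has negligible rank.
\end{enumerate}

\noindent\textbf{Proof Strategy.}
We divide expected eigenvalue counts by $F_n$, and recover almost sure convergence from a vertex-exposure martingale. A closed walk is encoded by the times at which each vertex enters or leaves the current cell. Since $d\to\infty$, only walks that move each moved vertex exactly twice survive, and these are described by $\MM_k$. Such a walk stays in the link of the vertices that it never moves. For $q>0$, regularity makes this link look locally like the clique complex of a random graph with edge probability $q$. The walk then receives the weight $\eps^{\cro(\pi)}q^{c(\pi)}$. For $\eps=-1$, cancellations reduce the sum over $\pi$ to a three-term recurrence. For $\eps=1$ nothing cancels, and we determine the growth of the sum.

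\smallskip
\noindent\textbf{Outline of the paper.}
Section~\ref{sec:prelim} introduces walks and computes their weights. Theorems~\ref{thm:below}, \ref{thm:critical} and~\ref{thm:above} are proved in Sections~\ref{sec:below}, \ref{sec:critical} and~\ref{sec:above}. The concentration estimate used in all three is proved in Section~\ref{sec:count}.

\subsection{Notations and conventions}
\begin{enumerate}[(i)]
\item The integer $n$ tends to infinity along any infinite subset of $\mathbb N$.
\item Almost sure statements hold for every coupling of the complexes for different $n$. If $Y^{d-1}$ is empty, $\mu_X$ is defined arbitrarily.
\item $(x)_j=x(x-1)\cdots(x-j+1)$, $t_*=\max(1,t)$ and $0^0=1$.
\item In limits as $n\to\infty$, the order $k$ of a moment is fixed.
\end{enumerate}

\section{Combinatorial objects and Preliminary lemmas}\label{sec:prelim}

For a symmetric random matrix $X$ indexed by $Y^{d-1}$, let $N_X(x)$ be the number of its eigenvalues in $(-\infty,x]$. Define a deterministic probability measure by
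\[
\bar\mu_X((-\infty,x])=\E N_X(x)/F_n .
\]
Its $k$-th moment is $\E\Tr X^k/F_n$. The next lemma is proved in Section~\ref{sec:count}.

\begin{lemma}\label{lem:conc}
Assume \eqref{eq:G}. Let $X_n=b_nM_\eps+b_n'I$ with deterministic real $b_n,b_n'$, and let $\mu$ be a probability measure. The following are equivalent: $\bar\mu_{X_n}\wto\mu$; $\mu_{X_n}\wto\mu$ in probability; $\mu_{X_n}\wto\mu$ almost surely.
\end{lemma}

\begin{lemma}\label{lem:perturb}
If $\E\rank(X_n-X_n')=o(F_n)$ or $\E\Tr(X_n-X_n')^2=o(F_n)$, then $\bar\mu_{X_n}$ and $\bar\mu_{X_n'}$ have the same weak limits.
\end{lemma}
\begin{proof}
In the first case, use $|N_X(x)-N_{X'}(x)|\le\rank(X-X')$. In the second, let $f$ be $1$-Lipschitz. The Hoffman--Wielandt and Cauchy--Schwarz inequalities give
\[
|\E\Tr f(X)-\E\Tr f(X')|\le\big(F_n\,\E\Tr(X-X')^2\big)^{1/2}.\qedhere
\]
\end{proof}

\begin{definition}
A \emph{walk} $w$ of length $k$ is a sequence $S_0,S_1,\dots,S_{2k}=S_0$ of subsets of $[n]$ with $|S_0|=d$, in which $S_j$ arises from $S_{j-1}$ by adding a vertex $z_j$ if $j$ is odd, and by removing a vertex $z_j$ if $j$ is even. We call $j$ the \emph{time}. For $i\in[k]$, \emph{step} $i$ consists of the times $2i-1$ and $2i$, and we write
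\[
x_i=z_{2i-1},\qquad \tau_i=S_{2i-1},\qquad y_i=z_{2i},\qquad\sigma_i=S_{2i},\qquad \sigma_0=S_0.
\]
The walk is \emph{proper} if $x_i\ne y_i$ for all $i$. A moved vertex is a \emph{hole} if it belongs to $S_0$, and a \emph{particle} otherwise. The \emph{shape} of $w$ is the partition of $[2k]$ into the level sets of $j\mapsto z_j$. The \emph{sign} of $w$ is $\sgn(w)=\prod_{j=1}^{2k}[S_j,z_j]$.
\end{definition}

The shapes are the partitions whose blocks have even size and alternate in parity. A block belongs to a particle exactly when its first element is odd. A shape with $m$ particles and $h$ holes is realized by
\begin{equation}\label{eq:count}
\binom nd(d)_h(n-d)_m
\end{equation}
walks, any two of which differ by a permutation of $[n]$. We have $m+h\le k$, with equality exactly for the shapes in $\MM_k$.

Let $\pi\in\MM_k$. A chord $(a,b)$ is \emph{open} at time $j$ if $a\le j<b$. The set $S_j$ is obtained from $S_0$ by adding the open particles and deleting the open holes. Therefore
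\begin{equation}\label{eq:balance}
\#\{\text{open particles}\}-\#\{\text{open holes}\}=\begin{cases}0&\text{at even times,}\\1&\text{at odd times.}\end{cases}
\end{equation}
Among the pairs of a hole $(a,b)$ and a particle $(a',b')$, let $c'(\pi)$ count those with $a'<a<b'<b$, and let $e(\pi)$ count those with $a<a'<b'<b$. Let $g(\pi)$ count the unordered pairs of particles that are open at a common time.

\begin{lemma}\label{lem:chords}
Let $w$ have shape $\pi\in\MM_k$. Then
\begin{enumerate}[(i)]
\item $\sgn(w)=\eps^{\cro(\pi)}$;
\item $c(\pi)=c'(\pi)=g(\pi)-e(\pi)$;
\item $c(\pi)=0$ if and only if $\pi$ is noncrossing.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) A chord $(a,b)$ with vertex $z$ contributes $[S_a,z][S_b,z]$. This is $\eps$ raised to the number of $v<z$ in $S_a\triangle S_b$. A vertex $v\ne z$ lies in $S_a\triangle S_b$ exactly when it has a chord crossing $(a,b)$. So each crossing is counted once.

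(ii) For a particle $(a',b')$, apply \eqref{eq:balance} at the even time $a'-1$. Summing over the particles gives $g=c+e$. Using the even time $b'$ instead gives $g=c'+e$.

(iii) Let $c=c'=0$. Suppose that, up to some time, every chord that closed was the newest open one. By \eqref{eq:balance}, the open chords then alternate in type from oldest to newest, beginning with a particle. By parity, a chord closing at the next time has the same type as the newest open chord. If it were not that chord, it would cross a newer chord of the other type, which is excluded. By induction, $\pi$ is noncrossing. The converse is clear.
\end{proof}

We now attach random weights to walks. For distinct $x,y\in S$, put
\[
\xi(S;x)=\prod_{x\in T\subseteq S}\chi_T,\qquad\xi(S;x,y)=\prod_{\{x,y\}\subseteq T\subseteq S}\chi_T .
\]
The first has mean $\rho_{|S|-1}$. The second has mean $q_n$ if $|S|=d+1$. Define
\[
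I(w)=\prod_{i=1}^k\one(\tau_i\in Y),\qquad J(w)=\prod_{i=1}^k\one(\sigma_i\in Y)(\xi_i-q_n),\quad\xi_i=\xi(\tau_i;x_i,y_i).
\]
Here and below, $J$ is used only for proper walks. Note that $\xi_i=\one(\tau_i\in Y)$ whenever $\sigma_{i-1},\sigma_i\in Y$. Both weights vanish unless $S_0\in Y$. We write $\E_0$ for expectation given $S_0\in Y$. By symmetry, $\E_0I(w)$ and $\E_0J(w)$ depend only on the shape.

Step $i$ is a \emph{birth} if $x_i$ is a particle that enters for the first time. It is a \emph{death} if $y_i$ is a particle that leaves for the last time.

\begin{lemma}\label{lem:birth}
Let $w$ have shape $\pi$ and $m$ particles.
\begin{enumerate}[(i)]
\item $\E_0I(w)\le\rho_d^m$ and $\E_0|J(w)|\le(2\rho_d)^m$.
\item If $\pi\in\MM_k$ and $c(\pi)>0$, both bounds hold with an extra factor $2q_n$.
\item If $\pi\in\MM_k$ and $c(\pi)=0$, then $\E_0I(w)=\rho_d^m$.
\end{enumerate}
\end{lemma}
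\begin{proof}
(i) For each of the $m$ births $i$, let $\mathcal B_i=\{T:x_i\in T\subseteq\tau_i\}$. The vertex $x_i$ lies in no earlier set of the walk. Hence these families are disjoint and contain no subset of $S_0$. We have
\begin{equation}\label{eq:birth}
I(w)\le\prod_{i\text{ birth}}\xi(\tau_i;x_i),\qquad|J(w)|\le\prod_{i\text{ birth}}\xi(\sigma_i;x_i)\,|\xi_i-q_n| .
\end{equation}
In each product the factors are independent of each other and of the event $S_0\in Y$. A birth contributes the mean $\rho_d$ to the first product, and $2\rho_{d-1}q_n(1-q_n)\le2\rho_d$ to the second.

(ii) Choose a hole $y$ with chord $(a,b)$ and a particle $x$ with chord $(a',b')$, where $a<a'<b<b'$. Then $b=2j-1$ for a step $j$ that is not a birth, and $x,y\in\tau_j$. No set of the walk before time $b$ contains both $x$ and $y$. No particle born after time $b$ lies in $\tau_j$. So the sets $T$ with $\{x,y\}\subseteq T\subseteq\tau_j$ belong to no $\mathcal B_i$, and they are not subsets of $S_0$. We may insert the independent factor $\xi(\tau_j;x,y)$ in the first bound of \eqref{eq:birth}, and $\xi(\tau_j;x,y)+q_n$ in the second. Their means are at most $2q_n$.

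(iii) As $\pi$ is noncrossing, $S_b=S_{a-1}$ for every chord $(a,b)$. Thus every move is a birth, a removal, or a return to an earlier set. By induction on time, the first bound in \eqref{eq:birth} is an equality when $S_0\in Y$.
\end{proof}

The next lemma is the only place where the hypothesis on $q_n'$ is used. Let $W$ be the set of vertices moved by $w$. Let $G$ be the random graph on $W$ in which any two holes are adjacent and every other edge is present independently with probability $q$. Define $I^G$ and $J^G$ from $I(w)$ and $J(w)$ by making two replacements: $\one(S\in Y)$ becomes the indicator that $S\cap W$ is a clique of $G$, and $\xi_i-q_n$ becomes $\one(x_iy_i\in G)-q$.

\begin{lemma}\label{lem:link}
Assume $d\to\infty$ and $q$-regularity with $q>0$. For a fixed shape with $m$ particles and $h$ holes,
\[
\rho_d^{-m}\E_0I(w)\to q^{-mh}\,\E I^G,\qquad\rho_d^{-m}\E_0J(w)\to q^{-mh}\,\E J^G .
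\]
\end{lemma}
\begin{proof}
The set $S_*=S_0\setminus W$ has $d-h$ elements and lies in every $S_j$. For $T\subseteq W$ with $1\le|T|\le h+1$, let $\eta_T=\prod_{R\subseteq S_*}\chi_{R\cup T}$. These variables are independent, with means $\theta_{|T|}$, where
\[
\theta_s=\prod_{r=1}^dp_r^{\binom{d-h}{r+1-s}} .
\]
Vandermonde's identity gives
\[
\rho_d=\prod_{s=1}^{h+1}\theta_s^{\binom h{s-1}},\qquad q_n=\prod_{s=2}^{h+1}\theta_s^{\binom{h-1}{s-2}},\qquad\frac{q_n}{q_n'}=\prod_{s=3}^{h+1}\theta_s^{\binom{h-2}{s-3}},
\]
for $h\ge0$, $h\ge1$ and $h\ge2$ respectively. Since $q_n/q_n'\to1$, we get $\theta_s\to1$ for $3\le s\le h+1$. It follows that $\theta_2\to q$ if $h\ge1$, and that $\theta_1/\rho_d\to q^{-h}$ for every $h$.

Conditioning on $S_0\in Y$ sets $\eta_T=1$ for the sets $T$ of holes, and does not affect the other $\eta_T$. Under this conditioning, $S_j\in Y$ if and only if $\eta_T=1$ for all nonempty $T\subseteq S_j\cap W$. Also, $\xi_i$ is the product of the $\eta_T$ with $\{x_i,y_i\}\subseteq T\subseteq\tau_i\cap W$. Both weights vanish unless $\eta_{\{x\}}=1$ for every particle $x$, an event of probability $\theta_1^m$. On that event they are fixed polynomials in $q_n$ and in the finitely many $\eta_T$ with $|T|\ge2$. Those with $|T|=2$ converge jointly in law to the edge indicators of $G$, and the others converge to $1$.
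\end{proof}

\section{The $q$-Gaussian law below the critical dimension}\label{sec:below}

Let $\sigma=R\cup\{y\}$ and $\sigma'=R\cup\{x\}$ be distinct $(d-1)$-cells of $Y$. Then
\[
(M_\eps)_{\sigma\sigma'}=[\sigma,x][\sigma',y]\,\one(\sigma\cup\sigma'\in Y),\qquad[\sigma,x][\sigma',y]=\eps[R,x][R,y].
\]
The matrix $B_{d-1}^TB_{d-1}$ has entry $[R,x][R,y]$ in this position, and its diagonal entries equal $d$. We define the centered matrix
\begin{equation}\label{eq:center}
C_\eps=M_\eps-\eps q_n\big(B_{d-1}^TB_{d-1}-dI\big).
\end{equation}
Its entry in the above position is $[\sigma,x][\sigma',y](\one(\sigma\cup\sigma'\in Y)-q_n)$, and all its other entries vanish. Consequently
\begin{equation}\label{eq:traceC}
\frac{\E\Tr C_\eps^k}{F_n}=\binom nd^{-1}\sum_{w\text{ proper, of length }k}\sgn(w)\,\E_0J(w).
\end{equation}

\begin{proposition}\label{prop:C}
Under the assumptions of Theorem~\ref{thm:below}, $\bar\mu_{C_\eps/\sqrt{v_n}}\wto\gamma_q$ for $\eps=\pm1$.
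\end{proposition}
\begin{proof}
Suppose that the pair $\{x_i,y_i\}$ lies in no $\tau_j$ with $j\ne i$. Then it lies in no $\sigma_j$ at all. So the centered variable $\xi_i-q_n$ is independent of the other factors of $J(w)$ and of the conditioning, and $\E_0J(w)=0$. We may therefore restrict \eqref{eq:traceC} to shapes in which
\begin{equation}\label{eq:repeat}
\text{for every $i$ there is $j\ne i$ with }\{x_i,y_i\}\subseteq\tau_j .
\end{equation}
If $i$ is a birth, then $x_i\notin\tau_j$ for $j<i$. If $i$ is a death, then $y_i\notin\tau_j$ for $j>i$. By \eqref{eq:repeat}, no step is both. A shape with $m$ particles has $m$ births and $m$ deaths, so $2m\le k$.

Suppose the shape has $h$ holes. By \eqref{eq:count} and Lemma~\ref{lem:birth}(i), its contribution to \eqref{eq:traceC}, divided by $v_n^{k/2}$, is
\[
O\Big(\frac{d^h\lambda_n^m}{(d\lambda_n)^{k/2}}\Big)=O\Big(d^{\,m+h-k}\,(d/\lambda_n)^{k/2-m}\Big).
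\]
This tends to zero unless $m=h=k/2$. In particular, the odd moments tend to zero.

Let $m=h=k/2$. Then the shape $\pi$ lies in $\MM_k$, and every step is either a birth or a death. At a birth, a particle enters and a hole leaves. At a death, a hole returns and a particle leaves. For a birth $i$, let $\phi(i)$ be the step at which $x_i$ leaves, and $\psi(i)$ the step at which $y_i$ returns. We have $x_i\in\tau_j$ exactly when $i\le j\le\phi(i)$, and $y_i\in\tau_j$ exactly when $j\le i$ or $j\ge\psi(i)$. So \eqref{eq:repeat} forces $\psi(i)\le\phi(i)$. Both maps are bijections from births to deaths, and hence $\phi=\psi$.

The surviving shapes thus correspond bijectively to the pairings $\kappa$ of $[k]$. A chord $(i,j)$ of $\kappa$ gives the particle $(2i-1,2j)$ and its \emph{partner}, the hole $(2i,2j-1)$. Each crossing of $\kappa$ gives four crossings of $\pi$, exactly one of which is counted by $c(\pi)$. There are no other crossings. Hence $\sgn(w)=1$ and $c(\pi)=\cro(\kappa)$. We claim that
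\begin{equation}\label{eq:Jlimit}
\rho_d^{-m}\,\E_0J(w)\to(1-q)^mq^{\cro(\kappa)} .
\end{equation}

If $\kappa$ is noncrossing, then $\sigma_j=\sigma_{i-1}$ and $\xi_j=\xi_i$ for every chord $(i,j)$. Given $S_0\in Y$, we get
\[
J(w)=\prod_{i\text{ birth}}\xi(\sigma_i;x_i)(\xi_i-q_n)^2 ,
\]
whose mean is $(\rho_d(1-q_n))^m$. If $\kappa$ has a crossing and $q=0$, then \eqref{eq:Jlimit} follows from Lemma~\ref{lem:birth}(ii).

For $q>0$ we use Lemma~\ref{lem:link}. There are $g(\pi)$ pairs of particles that lie in a common $\sigma_i$. A particle and a hole lie in a common $\sigma_i$ unless they are partners or are counted by $e(\pi)$. So the clique conditions in $J^G$ require $g(\pi)+m^2-m-e(\pi)$ random edges. Each of the $m$ partner pairs contributes an independent factor $(\one(xy\in G)-q)^2$. By Lemma~\ref{lem:chords}(ii),
\[
q^{-m^2}\E J^G=q^{-m^2}\,q^{c(\pi)+m^2-m}\,(q(1-q))^m=(1-q)^mq^{\cro(\kappa)} .
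\]
This proves \eqref{eq:Jlimit}. Since $(d)_m(n-d)_m\rho_d^m\sim(d\lambda_n)^m$, the $k$-th moment tends to $\sum_\kappa q^{\cro(\kappa)}$. The compactly supported law $\gamma_q$ is determined by its moments.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:below}]
By \eqref{eq:faces}, the expected rank of $B_{d-1}^TB_{d-1}$ is at most $dF_n/\lambda_n=o(F_n)$. Moreover $q_nd/\sqrt{v_n}\to0$. So \eqref{eq:center}, Lemma~\ref{lem:perturb} and Proposition~\ref{prop:C} give $\bar\mu_{M_\eps/\sqrt{v_n}}\wto\gamma_q$. The theorem follows from Lemma~\ref{lem:conc} and the symmetry of $\gamma_q$.
\end{proof}

\begin{remark}
The hypothesis on $q_n'$ cannot be omitted from Theorem~\ref{thm:below}. For the Linial--Meshulam complex with fixed $p_d=p\in(0,1)$, we have $q_n=p$ and $q_n'=1$. The reduction to pairings $\kappa$ and the noncrossing computation remain valid. If a chord $(i,j)$ of $\kappa$ is crossed, then $\tau_i$ occurs only once in the walk. As $\xi_i=\chi_{\tau_i}$, this gives $\E_0J(w)=0$. Under \eqref{eq:G} the limit is therefore the semicircle law, and not $\gamma_p$.
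\end{remark}

\section{Limiting spectral distributions at the critical dimension}\label{sec:critical}

We prove Theorem~\ref{thm:critical} in three steps. Step 1 finds the limiting moments, Step 2 identifies the signed limit, and Step 3 establishes the tail of the unsigned limit.

\subsection{Step 1: moments}
Put
\[
\omega_k(\eps)=\sum_{\pi\in\MM_k}\eps^{\cro(\pi)}\,t^{m(\pi)}q^{c(\pi)} .
\]

\begin{proposition}\label{prop:L}
Under the assumptions of Theorem~\ref{thm:critical}, there is a unique probability measure $\nu_\eps$ with moments $\omega_k(\eps)$. It is carried by $[0,\infty)$, and $\mu_{(\lambda_nI+M_\eps)/d}\wto\nu_\eps$ almost surely.
\end{proposition}
\begin{proof}
Expanding $(B_dB_d^T)^k$ gives
\begin{equation}\label{eq:traceL}
\int x^k\,d\bar\mu_{L_\eps/d}=d^{-k}\binom nd^{-1}\sum_{w\text{ of length }k}\sgn(w)\,\E_0I(w).
\end{equation}
By \eqref{eq:count} and Lemma~\ref{lem:birth}(i), a shape contributes at most $d^{h-k}\lambda_n^m=O(d^{m+h-k})$ in absolute value. So only the shapes $\pi\in\MM_k$ survive. For these we claim that
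\[
\rho_d^{-m}\,\E_0I(w)\to q^{c(\pi)} .
\]
For $q=0$ this follows from Lemma~\ref{lem:birth}(ii) and (iii). For $q>0$, note that $I^G$ requires $g(\pi)$ edges between particles and $mh-e(\pi)$ edges between particles and holes. The claim then follows from Lemmas~\ref{lem:link} and~\ref{lem:chords}(ii). Also $d^{-k}(d)_h(n-d)_m\rho_d^m\to t^m$. By Lemma~\ref{lem:chords}(i), the moment \eqref{eq:traceL} tends to $\omega_k(\eps)$.

Since $|\omega_k(\eps)|\le k!\,t_*^k$, Carleman's condition holds. Hence $\bar\mu_{L_\eps/d}$ converges to the unique law $\nu_\eps$ with these moments. It is carried by $[0,\infty)$ because $L_\eps$ is positive semidefinite.

Given $\sigma\in Y^{d-1}$, the degree $D_{\sigma\sigma}=\sum_{x\notin\sigma}\xi(\sigma\cup\{x\};x)$ is a sum of independent Bernoulli variables. Therefore
\begin{equation}\label{eq:degree}
\bar\mu_D=\operatorname{Bin}(n-d,\rho_d).
\end{equation}
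In particular $\E\Tr((D-\lambda_nI)/d)^2\le F_n\lambda_n/d^2=o(F_n)$. As $\lambda_nI+M_\eps=L_\eps-(D-\lambda_nI)$, Lemmas~\ref{lem:perturb} and~\ref{lem:conc} finish the proof.
\end{proof}

We set $\nus=\nu_{-1}$ and $\nuu=\nu_1$. If $q=0$, only noncrossing pairings contribute, by Lemma~\ref{lem:chords}(iii). So the two measures coincide in that case.

\subsection{Step 2: the signed limit}\label{sec:signed}
We use two classical facts about $\gamma_q$; see \cite{ISV}. First, its monic orthogonal polynomials satisfy
\begin{equation}\label{eq:hermite}
xH_j(x)=H_{j+1}(x)+\frac{1-q^j}{1-q}H_{j-1}(x).
\end{equation}
Second, it is the law of $2\cos\Theta/\sqrt{1-q}$, where $\Theta\in[0,\pi]$ has density
\begin{equation}\label{eq:theta}
\frac2\pi\sin^2\theta\prod_{j\ge1}(1-q^j)|1-q^je^{2i\theta}|^2=\frac2\pi\sin\theta\sum_{j\ge0}(-1)^jq^{j(j+1)/2}\sin((2j+1)\theta).
\end{equation}
The equality here is Jacobi's triple product identity.

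The \emph{state} of $\pi\in\MM_k$ at a given time is the list of the types of its open chords, newest first. It is a word in the letters $\sP$ (particle) and $\sH$ (hole). At an odd time we prepend $\sP$ or delete one $\sH$. At an even time we prepend $\sH$ or delete one $\sP$. The elements of $\MM_k$ correspond bijectively to the sequences of $2k$ such moves that start and end at the empty word $\varnothing$. When the letter in position $i$ is deleted, its chord crosses the $i-1$ newer open chords, and every crossing arises exactly once in this way.

\begin{proof}[Proof of Theorem~\ref{thm:critical}(i)]
For a word $\st$, let $\st^{(i)}$ be the word with the $i$-th letter deleted. Define linear maps on the span of all words by
\begin{align*}
U\st&=t\,\sP\st+\sum_{i:\,\st_i=\sH}(-1)^{i-1}q^{|\{l<i:\,\st_l=\sP\}|}\,\st^{(i)},\\
V\st&=\sH\st+\sum_{i:\,\st_i=\sP}(-1)^{i-1}\,\st^{(i)} .
\end{align*}
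Then $\omega_k(-1)$ is the coefficient of $\varnothing$ in $(VU)^k\varnothing$.

Following the idea of \cite{BBNR}, we pass to a quotient. Let $\mathcal N$ be the span of the words with two equal adjacent letters, and fix such a pair in such a word. If $U$ or $V$ can delete the letters of the pair, these two deletions cancel. Every other term still contains the pair. So $\mathcal N$ is invariant under $U$ and $V$. The coefficient of $\varnothing$ vanishes on $\mathcal N$, and we may compute modulo $\mathcal N$.

Deleting an interior letter of an alternating word produces an element of $\mathcal N$. Put $\mathsf e_j=\sP(\sH\sP)^j$ for $j\ge0$, and $\mathsf e_{-1}=0$. Then $U\varnothing=t\mathsf e_0$ and $V\mathsf e_0=\sH\sP+\varnothing$. For $j\ge1$, modulo $\mathcal N$,
\begin{gather*}
V\mathsf e_j=(\sH\sP)^{j+1}+(\sH\sP)^j+(\sP\sH)^j,\\
U(\sH\sP)^j=t\mathsf e_j+\mathsf e_{j-1},\qquad U(\sP\sH)^j=-q^j\mathsf e_{j-1}.
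\end{gather*}
Hence, for all $j\ge0$,
\[
UV\mathsf e_j=t\,\mathsf e_{j+1}+(1+t)\,\mathsf e_j+(1-q^j)\,\mathsf e_{j-1},
\]
and $\omega_k(-1)$ is $t$ times the coefficient of $\mathsf e_0$ in $(UV)^{k-1}\mathsf e_0$. This tridiagonal matrix has diagonal entries $1+t$, and the products of its opposite off-diagonal entries are $t(1-q^j)$. Comparison with \eqref{eq:hermite} gives
\begin{equation}\label{eq:signed}
\omega_k(-1)=t\,\E Z^{k-1}\quad(k\ge1),\qquad Z=1+t+2\sqrt t\cos\Theta .
\end{equation}

Consider the measure $(t/x)\,\PP(Z\in dx)$. By \eqref{eq:theta} and the identity $|1-q^je^{2i\theta}|^2=(1+q^j)^2-4q^j\cos^2\theta$, it has the density \eqref{eq:density}. We compute its mass $\E(t/Z)$. For $0\le r<1$,
\[
\frac{\sin\theta}{1+r+2\sqrt r\cos\theta}=\sum_{l\ge0}(-\sqrt r)^l\sin((l+1)\theta).
\]
The series in \eqref{eq:theta} and the orthogonality of the sines then give
\[
\E\frac1{1+r+2\sqrt r\cos\Theta}=\sum_{j\ge0}(-1)^jq^{j(j+1)/2}r^j .
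\]
This extends to $r=1$ by dominated convergence, since the denominator is at least $\sin^2\Theta$. Taking $r=\min(t,t^{-1})$ shows that $1-\E(t/Z)$ equals \eqref{eq:atom}. This number is nonnegative, because the series alternates with nonincreasing terms. So the measure described in (i) is a probability measure. By \eqref{eq:signed} it has the moments $\omega_k(-1)$, and it equals $\nu_{-1}$.
\end{proof}

\subsection{Step 3: the unsigned limit}
In this step $q>0$, $\alpha=\log(1/q)$, and the asymptotics are as $k\to\infty$.

\begin{proposition}\label{prop:growth}
We have $\omega_k(1)^{1/k}\sim t_*\sqrt{k/(e\alpha)}$.
\end{proposition}
\begin{proof}
\emph{Lower bound.} Let $j=\lfloor\sqrt{k/\alpha}\rfloor$. Consider pairings that open chords at the first $2j$ times and close chords at the last $2j$ times. We fill the remaining $k-2j$ steps in one of two ways.

In the first, every step opens a particle and closes any of the $j+1$ open particles. Then $m(\pi)=k-j$. Holes close only in the final phase, when $j,j-1,\dots,1$ particles are open, so $c(\pi)\le\binom{j+1}2$. In the second, every step closes any of the $j$ open holes and opens a new one. Then $m(\pi)=j$, and in the same way $c(\pi)=c'(\pi)\le\binom j2$. Using the first family if $t\ge1$ and the second otherwise, we get
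\[
\omega_k(1)\ge q^{\binom{j+1}2}\,t^j\,(t_*j)^{k-2j}.
\]
The $k$-th root of the right side is asymptotic to $t_*\sqrt{k/(e\alpha)}$.

\emph{Upper bound.} The \emph{imbalance} of a word is the largest value of $|\#\sP-\#\sH|$ over its prefixes. Let $\Delta(\pi)\in[k]$ be the largest imbalance of a state of $\pi$.

\smallskip
\noindent\textbf{Claim 1:} $c(\pi)\ge\binom{\Delta(\pi)}2$.

Suppose that $\Delta=\Delta(\pi)$ is attained at time $u$. Read the chords open at time $u$ from oldest to newest, keeping the running total $\#\sP-\#\sH$. By \eqref{eq:balance} the final total is $0$ or $1$. So the running total reaches a value that is at most $1-\Delta$ or at least $\Delta$. Its value at a chord opened at time $a$ counts exactly the chords that are open at both times $a$ and $u$.

In the first case, for each $1\le l\le\Delta-1$ there is a hole at which the total is $-l$. At its opening time, which is even, equally many particles and holes are open. So at least $l$ of those particles close by time $u$, and hence before this hole closes. Thus $c'(\pi)\ge\binom\Delta2$. In the second case, for each $1\le l\le\Delta$ there is a particle at which the total is $l$. By \eqref{eq:balance} at its odd opening time, at least $l-1$ of the holes then open close by time $u$. Thus $c(\pi)\ge\binom\Delta2$. Since $c=c'$, Claim 1 follows.

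\smallskip
\noindent\textbf{Claim 2:} For fixed $\zeta\in(0,1)$, uniformly in $\Delta\in[k]$,
\[
\sum_{\pi:\,\Delta(\pi)\le\Delta}t^{m(\pi)}\zeta^{2c(\pi)}\le\big((1+o(1))\,t_*(\Delta+k^{1/4})\big)^k .
\]

As $2c=c+c'$, the summand is a product of weights of moves. Prepending $\sP$ has weight $t$, and prepending $\sH$ has weight $1$. Deleting a letter has weight $\zeta^l$, where $l$ is the number of letters of the other type that precede it. Let $\Phi_\sP$ and $\Phi_\sH$ be the total weights of the deletions of a $\sP$ and of an $\sH$ from a state of imbalance at most $\Delta$. Then
\begin{equation}\label{eq:Phi}
\max(\Phi_\sP,\Phi_\sH)\le\Delta+\frac\zeta{1-\zeta},\qquad\min(\Phi_\sP,\Phi_\sH)=O(\log k).
\end{equation}
The first bound holds because the $i$-th letter of one type is preceded by at least $i-\Delta$ letters of the other. For the second, let $K=\lceil\log k/\log(1/\zeta)\rceil$. We may assume that the state has at least $2K$ letters; it has at most $k$. One type occurs at least $K$ times among the first $2K$ letters. The other type then has total weight at most $K+k\zeta^K\le K+1$.

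There are four kinds of steps from such a state at an even time. Their total weights are as follows:
\[
\begin{array}{ll}
\text{prepend }\sP,\text{ prepend }\sH:\ t; &\text{prepend }\sP,\text{ delete }\sP:\ t(1+\Phi_\sP);\\[2pt]
\text{delete }\sH,\text{ prepend }\sH:\ \Phi_\sH;\quad &\text{delete }\sH,\text{ delete }\sP:\ \text{at most }\Phi_\sH\Phi_\sP/\zeta .
\end{array}
\]
The first and last kinds occur equally often in every $\pi$. So we may multiply their weights by $k^{1/4}$ and $k^{-1/4}$ respectively without changing the sum. By \eqref{eq:Phi}, the total modified weight of the steps from one state is at most
\[
tk^{1/4}+t(1+\Phi_\sP)+\Phi_\sH+k^{-1/4}\Phi_\sH\Phi_\sP/\zeta\le(1+o(1))\,t_*(\Delta+k^{1/4}).
\]
There are $k$ steps, and Claim 2 follows.

\smallskip
Fix $\delta\in(0,1)$, and put $\zeta=q^{\delta/2}$ and $\beta=(1-\delta)\alpha$. Then $q^{c(\pi)}=e^{-\beta c(\pi)}\zeta^{2c(\pi)}$, so the two claims give
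\[
\omega_k(1)\le\sum_{\Delta=1}^ke^{-\beta(\Delta-1)^2/2}\big((1+o(1))\,t_*(\Delta+k^{1/4})\big)^k .
\]
Write $\Delta=1+z\sqrt k$. The $k$-th root of the corresponding summand is at most
\[
(1+o(1))\,t_*\sqrt k\,(z+2k^{-1/4})e^{-\beta z^2/2}\le(1+o(1))\,t_*\sqrt{k/(e\beta)} ,
\]
uniformly in $z\ge0$. Letting $\delta\downarrow0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:critical}(ii)]
Only \eqref{eq:tail} remains, and it follows by a standard tilting argument. Let $X$ be $\sqrt\alpha/t_*$ times a random variable with law $\nuu$. Proposition~\ref{prop:growth} says that $\E X^k=(k/e)^{k/2}e^{o(k)}$. Markov's inequality with $k=\lfloor x^2\rfloor$ gives $\PP(X\ge x)\le e^{-x^2/2+o(x^2)}$.

For the reverse bound, let $\mathbb Q_k$ be the probability measure with density $X^k/\E X^k$. Fix $\delta\in(0,1)$. For $\eta=\pm\delta$ and $l=\lfloor\eta k\rfloor$,
\[
\E_{\mathbb Q_k}(X/\sqrt k)^l=\exp\Big(\frac k2\big((1+\eta)\log(1+\eta)-\eta\big)+o(k)\Big)\le e^{k\delta^2/2+o(k)} .
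\]
By Markov's inequality, $\mathbb Q_k(e^{-\delta}\le X/\sqrt k\le e^\delta)\ge1-2e^{-k\delta^2/2+o(k)}$. So, for large $k$,
\[
\PP(X\ge e^{-\delta}\sqrt k)\ge\frac{\E X^k}{2(e^\delta\sqrt k)^k}=e^{-k/2-\delta k+o(k)} .
\]
Take $k=\lceil e^{2\delta}x^2\rceil$, let $x\to\infty$, and then let $\delta\downarrow0$. We obtain $\log\PP(X\ge x)\sim-x^2/2$, which is \eqref{eq:tail}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:MP}]
If $q_n\to0$, apply Theorem~\ref{thm:critical}. Conversely, suppose that the convergence holds for one value of $\eps$. By Lemmas~\ref{lem:conc} and~\ref{lem:perturb} and by \eqref{eq:degree}, $\bar\mu_{L_\eps/d}$ converges to the Marchenko--Pastur law. Its fourth moment is bounded, by \eqref{eq:traceL} and Lemma~\ref{lem:birth}(i). So its third moment tends to $t+3t^2+t^3$.

By Lemma~\ref{lem:birth}(iii), this is the limiting contribution of the five noncrossing elements of $\MM_3$. The sixth element is $\{(1,4),(2,5),(3,6)\}$, and it has sign $\eps$. For this shape, given $S_0\in Y$,
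\[
I(w)=\xi(\tau_1;x_1)\,\xi(\tau_2;x_1,x_2)\,\xi(\tau_3;x_2),
\]
which has mean $\rho_d^2q_n$. It contributes $\eps q_nt^2+o(1)$, and so $q_n\to0$.
\end{proof}

\section{Gaussian and Poisson laws above the critical dimension}\label{sec:above}

\begin{proof}[Proof of Theorem~\ref{thm:above}]
We have $A_n^+=D-L_{-1}$ and $-A_n=D-L_1$. By \eqref{eq:faces}, $\E\rank L_\eps\le\E|Y^d|=o(F_n)$. By Lemma~\ref{lem:perturb}, we may replace either matrix by $D$ in the averaged measures, under any deterministic shift and scaling. Now $\bar\mu_D=\operatorname{Bin}(n-d,\rho_d)$ by \eqref{eq:degree}. This law has mean $\lambda_n$, and $\rho_d\to0$. The central limit theorem gives the limit in (i), and the Poisson approximation gives the limit in (ii). Lemma~\ref{lem:conc} turns these into almost sure statements.
\end{proof}

\section{Counting $(d-1)$-cells and concentration}\label{sec:count}

Let $f_v$ be the number of $(d-1)$-cells containing the vertex $v$.

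\begin{lemma}\label{lem:star}
Under \eqref{eq:G}, $\|f_v\|_4\le2dF_n/n$ for all large $n$.
\end{lemma}
\begin{proof}
A given $s$-set is a cell with probability $P_s=\rho_0\cdots\rho_{s-1}$. Since $\binom jr\le\frac jd\binom dr$ for $r\ge1$ and $j\le d$, we have $\rho_j\ge\rho_d^{j/d}$. Hence $P_s\ge\rho_d^{(s-1)/2}$ for $1\le s\le d$.

Condition on at most three given $d$-sets containing $v$ being cells. Let $R$ be their union, or $R=\{v\}$ if there are none. Let $\sigma\ni v$ be a $d$-set with $|\sigma\cap R|=s$. The variables $\chi_T$ with $T\not\subseteq R$ are not affected by the conditioning. So $\sigma$ is a cell with conditional probability at most $P_d/P_s$. The number of such $\sigma$ is at most
\[
(3d)^{s-1}\binom{n-s}{d-s}\le(3d)^{s-1}\Big(\frac dn\Big)^s\binom nd .
\]
As $F_n=\binom ndP_d$, the conditional expectation of $f_v$ is at most
\[
\frac{dF_n}n\sum_{s\ge1}\Big(\frac{3d^2}{n\sqrt{\rho_d}}\Big)^{s-1}\le\frac{2dF_n}n
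\]
for large $n$, because $n^2\rho_d\ge n\lambda_n\gg d^4$. Write $\E f_v^4$ as a sum over quadruples of $d$-sets and apply this bound four times.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
We adapt the usual combination of a martingale with interlacing; see \cite{BaiS}. Fix $x\in\mathbb R\cup\{\infty\}$ and put $N=N_{X_n}(x)$. Let $N^{(v)}$ be the same count for the principal submatrix of $X_n$ on the cells that avoid $v$. By interlacing, $0\le N-N^{(v)}\le f_v$. Moreover, $N^{(v)}$ does not depend on the variables $\chi_T$ with $v\in T$.

Let $\mathcal F_v$ be generated by the $\chi_T$ with $T\subseteq[v]$. Then $\E[N^{(v)}\mid\mathcal F_v]=\E[N^{(v)}\mid\mathcal F_{v-1}]$. By Lemma~\ref{lem:star},
\[
\big\|\E[N\mid\mathcal F_v]-\E[N\mid\mathcal F_{v-1}]\big\|_4\le2\|f_v\|_4\le4dF_n/n .
\]
By the inequalities of Burkholder and Minkowski, $\|N-\E N\|_4^2$ is at most an absolute constant times the sum of the squares of these $n$ norms. Therefore
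\[
\E\Big(\frac{N-\E N}{F_n}\Big)^4=O(d^4/n^2)=O(n^{-6/5}).
\]
By the Borel--Cantelli lemma, $(N-\E N)/F_n\to0$ almost surely. The case $x=\infty$ gives $|Y^{d-1}|/F_n\to1$ almost surely. Hence, for every real $x$,
\[
\mu_{X_n}((-\infty,x])-\bar\mu_{X_n}((-\infty,x])\to0\quad\text{almost surely.}
\]
Applying this on a countable dense set of continuity points of $\mu$ proves the lemma.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AKS1} K.~Adhikari, K.~Kumar and K.~Saha, \emph{On the spectrum of random simplicial complexes in thermodynamic regime}, arXiv:2301.09062.

\bibitem{AKS} K.~Adhikari, K.~Kumar and K.~Saha, \emph{Semicircle law for multi-parameter random simplicial complexes}, arXiv:2601.05748.

\bibitem{BaiS} Z.~Bai and J.~W. Silverstein, \emph{Spectral analysis of large dimensional random matrices}, 2nd ed., Springer, 2010.

\bibitem{BKNPW} A.~S. Bandeira, D.~Kunisky, P.~Nizi\'c-Nikolac, L.~Pesenti and R.~Wang, \emph{Convergence of Kikuchi matrices to $\Gamma$-independent and $q$-Gaussian limits}, arXiv:2610.02008.

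\bibitem{BF} J.~A. Barmak and M.~Farber, \emph{Topology of medial regime random simplicial complexes}, arXiv:2608.07969.

\bibitem{BBNR} M.~Berkooz, N.~Brukner, V.~Narovlansky and A.~Raz, \emph{The double scaled limit of super-symmetric SYK models}, arXiv:2003.04405.

\bibitem{BS} M.~Bo\.zejko and R.~Speicher, \emph{An example of a generalized Brownian motion}, Comm. Math. Phys. \textbf{137} (1991).

\bibitem{CF} A.~Costa and M.~Farber, \emph{Large random simplicial complexes, I}, J. Topol. Anal. \textbf{8} (2016).

\bibitem{Dong} R.~Dong, \emph{Eigenvalue distribution of the Laplacian on random complexes}, arXiv:2609.31919.

\bibitem{ES} L.~Erd\H os and D.~Schr\"oder, \emph{Phase transition in the density of states of quantum spin glasses}, Math. Phys. Anal. Geom. \textbf{17} (2014).

\bibitem{FM} M.~Farber and L.~Mead, \emph{Random simplicial complexes in the medial regime}, Topology Appl. \textbf{272} (2020).

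\bibitem{ISV} M.~E.~H. Ismail, D.~Stanton and G.~Viennot, \emph{The combinatorics of $q$-Hermite polynomials and the Askey--Wilson integral}, European J. Combin. \textbf{8} (1987).

\bibitem{Kahle} M.~Kahle, \emph{Topology of random clique complexes}, Discrete Math. \textbf{309} (2009).

\bibitem{Kanazawa} S.~Kanazawa, \emph{Law of large numbers for Betti numbers of homogeneous and spatially independent random simplicial complexes}, Random Structures Algorithms \textbf{60} (2022).

\bibitem{KR} A.~Knowles and R.~Rosenthal, \emph{Eigenvalue confinement and spectral gap for random simplicial complexes}, Random Structures Algorithms \textbf{51} (2017).

\bibitem{LM} N.~Linial and R.~Meshulam, \emph{Homological connectivity of random $2$-complexes}, Combinatorica \textbf{26} (2006).

\bibitem{MP} V.~A. Marchenko and L.~A. Pastur, \emph{Distribution of eigenvalues for some sets of random matrices}, Math. USSR-Sb. \textbf{1} (1967).

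\bibitem{Sniady} P.~\'Sniady, \emph{Limit distributions of many-particle spectra}, arXiv:nucl-th/0104033.

\end{thebibliography}
\end{document}
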